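# The cost of MAP estimation with MMSE denoisers: matching bounds of order $d^{1/13}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed denoising schemes converge to a *Maximum a Posteriori* (MAP) estimate when the prior is log-concave and its log-density has a third derivative bounded in Frobenius norm. We ask how few denoiser calls any method can use under this assumption. Fix the derivative bound, the noise level, the initial distance $R$ to the solution and a target error at most $R/2$. Take a strongly convex, smooth data-fidelity term with fixed constants, and denoisers accurate to a sufficiently small inverse power of the dimension $d$. We show that the worst-case number of calls is then $d^{1/13}$, up to logarithmic factors. The lower bound already holds for denoising, against all randomized algorithms that choose their inputs and noise levels adaptively. It uses an explicit prior whose denoisers hide its curvature at the mode. The upper bound is attained by a deterministic quasi-Newton method whose cost is polylogarithmic in the target accuracy.

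## 1 Introduction

Given an observation $y$ and a prior density $p$ on $\mathbb R^d$, MAP estimation seeks

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}\ f(x)+\tau V(x),\qquad V=-\log p, \tag{MAP}$$

where $f$ measures agreement with $y$ and $\tau>0$. In imaging, the prior is usually accessible only through denoisers. Plug-and-Play and RED methods insert them into optimization schemes (Venkatakrishnan et al., 2013; Romano et al., 2017), but in general they do not solve (MAP).

Decreasing the noise level of the denoiser removes this discrepancy. Suppose that $V$ is convex and $\|\nabla^3V\|_F\le M$. For denoising, $f=\frac12\|\cdot-y\|^2$, Pesme et al. (2025) prove that MMSE Averaging satisfies

$$\|x_k-x^*\|\le\frac{\log k+7}{k+1}\Big(\|y-x^*\|+\tau^2M\sqrt d\Big). \tag{1}$$

Lagier et al. (2026) extend the scheme to general convex data terms, under the name GAMMA, and prove convergence of the iterates without a rate. Neither guarantee needs an upper bound on $\nabla^2V$, because large noise levels improve the conditioning.

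The constant $M$ is dimension-free, yet (1) asks for about $\sqrt d$ calls. Could another schedule, or a different algorithm, remove the dimension? We show that none can, and we find the smallest possible power of $d$.

Our contributions are as follows. We state them for $\tau=1$ and set $N=(M^4d)^{1/13}$.

- **A lower bound for all algorithms.** If $M\le N$ and $MR\le N$, reducing the denoising error from $R$ to $R/2$ takes $\Omega(N/\log^4(d/\eta))$ calls to denoisers of accuracy $\eta$ (Theorem 2). For GAMMA, with any prescribed schedules, a bound of this form also holds with exact denoisers.
- **A matching algorithm.** If $f$ is $1$-strongly convex and $\kappa$-smooth, $\widetilde O(1+\sqrt\kappa+M+MR+N)$ calls of inverse-polynomial accuracy reach error $\varepsilon$ (Theorem 3). The dependence on $\varepsilon$ is polylogarithmic, and no bound on $\nabla^2V$ is needed.
- **A threshold.** For denoising at inverse-polynomial oracle accuracy, polylogarithmically many calls suffice when $M\le d^{-1/4}$, without a warm start. Polynomially many are needed when $M=d^{-1/4+\delta}$ (Corollary 5).

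## 2 Proposed prior and algorithm

### 2.1 Problem & Background

We index noise levels by their variance $t$. Let $V_t=-\log(p*\mathcal N(0,tI))$. The MMSE denoiser and Tweedie's formula (Efron, 2011) read

$$D_t(z)=\mathbb E[X\mid X+\sqrt t\,\xi=z]=z-t\nabla V_t(z),\qquad X\sim p,\quad \xi\sim\mathcal N(0,I).$$

An **$\eta$-accurate oracle** answers each query $(t,z)\in(0,\infty)\times\mathbb R^d$ with a vector within Euclidean distance $\eta$ of $D_t(z)$. An algorithm knows $f$, $\tau$, $M$, and a point $x_0$ and radius $R$ with $\|x_0-x^*\|\le R$. It may be adaptive and randomized. Only oracle calls are counted.

### 2.2 A prior that hides its curvature

For a centered Gaussian prior, $D_\tau(y)$ is the MAP denoising estimate, so one call is enough. We therefore modify a Gaussian potential.

> **Hard prior.** Given $0\preceq B\preceq LI$, $\Lambda>0$ and $b\in\mathbb R^d$, let
> $$V(x)=\tfrac L2\|x\|^2-\langle b,x\rangle+\Lambda e^{-q(x)/\Lambda}+\text{const},\qquad q(x)=\tfrac12\langle x,Bx\rangle. \tag{2}$$

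Near the origin, the Hessian is close to $LI-B$. We place an ill-conditioned random matrix in its first $n$ coordinates. Where $q\gg\Lambda$, the Hessian is close to $LI$ and carries no information.

The other $d-n$ coordinates each receive a small eigenvalue of $B$. These add little to the Frobenius norm but much to the trace. Consequently, noise of variance at least $1/L$ moves the posterior into the uninformative region. At smaller variances, a call is worth only logarithmically many products with $B$.

### 2.3 Method formulation

The algorithm uses two variances $t_0\le t$. The first is tiny and serves to replace $V$ by $U=V_{t_0}$, whose gradient is available. Let $D^U_t$ be the denoiser of the prior $e^{-U}$, and set

$$Q=\nabla^2U(x_0)+I/t,\qquad \Sigma=t\,\nabla D_t^U\big(x_0+t\nabla U(x_0)\big).$$

Products with $Q$ and $\Sigma$ are obtained by finite differences of denoisers. The method has three nested loops.

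> **Linear systems.** Keep a matrix $Z$, initially zero and shared by all systems. To solve a system in $Q$ with current residual $g\ne0$, repeat the following.
> - If $\Sigma^{-1}+Z$ is invertible, set $s=1$ and $v=(\Sigma^{-1}+Z)^{-1}g$. Otherwise set $s=0$ and take $v\neq0$ in its kernel.
> - Compute $\rho=sg-Qv$.
> - If $\|\rho\|\le\|v\|/(4t)$, *accept*: add $v$ to the solution and replace $g$ by $\rho$. Otherwise *reject*: replace $Z$ by $Z-\rho v^\top/\|v\|^2$.
>
> **Proximal points.** To compute $\operatorname{prox}_{t(f+U)}(w)$, start at $\xi=w$ and iterate
> $$\xi\leftarrow\xi-Q^{-1}\big(\nabla f(\xi)+\nabla U(\xi)+(\xi-w)/t\big).$$
>
> **Outer loop.** Apply Nesterov's method to the Moreau envelope of $f+U$ with parameter $t$.

## 3 Related works

**Link with previous methods.** The closest results are those of Pesme et al. (2025) and Lagier et al. (2026), whose assumption on the prior we keep. They analyze particular iterations and give no lower bound for general algorithms. MMSE Averaging has the advantage of requiring neither $M$ nor $R$. Hurault (2026) proves stationarity for annealed schemes with nonconvex objectives, when the noise decreases to a positive floor.

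**Query complexity.** Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ bound for sampling from $L^p$-accurate scores, using multimodal targets. Our targets are log-concave and our oracle is uniformly accurate. Liu (2026) shows that smoothed scores of a Gaussian give resolvents, which removes the polynomial cost of conditioning in sampling. The prior (2) is designed to withhold such resolvents.

**Optimization perspective.** We borrow several tools.

- The conditioning argument for Wishart matrices is from Braverman et al. (2020). We derive an exponentially small failure probability from it, because our reduction leaks spectral information.
- The update of $Z$ is that of Broyden (1965), and its Frobenius potential goes back to Broyden, Dennis and Moré (1973). Updating a curvature model only after a failed step appears in Jiang et al. (2023).
- The outer loop is an accelerated proximal point method (Güler, 1992; Nesterov, 2004).
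- Appendix A views the MMSE denoiser as the proximal map of an implicit potential, following Gribonval (2011).

## 4 Complexity Results

### 4.1 Assumptions on the problem

**H1.** The function $f$ is $C^2$, with $\mu I\preceq\nabla^2f\preceq L_fI$ and $\mu>0$.

**H2.** The density $p$ is positive, and $V=-\log p$ is convex and three times differentiable, with $\sup_x\|\nabla^3V(x)\|_F\le M$ for some $M>0$.

**Discussion on the assumptions.** H2 is the assumption of Pesme et al. and Lagier et al. The latter also allow $\mu=0$, which only enlarges the class to which our lower bound applies. H1 covers denoising and the Tikhonov-regularized data terms used inside GAMMA.

Rescaling $x$ by $\sqrt{\tau/\mu}$ reduces to $\tau=\mu=1$, **which we assume from now on**. The rescaling multiplies $M$ by $(\tau/\mu)^{3/2}$ and lengths by $\sqrt{\mu/\tau}$. We write

$$\kappa=L_f/\mu,\qquad N=(M^4d)^{1/13}.$$

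In the original units, $N=(\tau^6M^4d/\mu^6)^{1/13}$. The letters $c,C$ denote positive universal constants.

### 4.2 On the Jacobian of the denoiser

The next result compares the posterior covariance with the local curvature. They agree up to a term that is small in operator norm and a term that can be learned.

**Proposition 1.** *Assume H2 and $M^2t^3\le1/400$. For $x\in\mathbb R^d$, let $\Sigma=t\nabla D_t(x+t\nabla V(x))$. Then*

$$\nabla^2V(x)+I/t-\Sigma^{-1}=Z_*+E,\qquad \|E\|_{\rm op}\le\frac1{50t},\qquad\|Z_*\|_F\le CM^2t^2\sqrt d.$$

The proof is in Appendix A.

### 4.3 The number of denoiser calls

**Theorem 2 (Lower bound).** *Let $f=\frac12\|\cdot\|^2$, $x_0=0$, $d\ge2$, $\eta\in(0,1]$ and $\ell=\lceil\log(d/\eta)\rceil$. Assume $M\le N$, $MR\le N$ and*

$$1\le T\le cN/\ell^4.$$

*For every randomized algorithm making at most $T$ calls, there are a prior satisfying H2 with $\|x^*\|\le R$ and an $\eta$-accurate oracle such that the output $\hat x$ satisfies*

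$$\mathbb P\big(\|\hat x-x^*\|>R/2\big)\ge0.99.$$

**Sketch of proof.** The full proof is in Appendix C. Finding $x^*$ for the prior (2) amounts to finding the null vector of an $n\times n$ Wishart matrix. This takes about $n$ matrix-vector products and requires $L\approx n^2$. H2 forces $\Lambda\approx L^3n/M^2$. Hiding the matrix at large noise levels requires $\sqrt{nd}\gtrsim\Lambda$. Together these give $n^{13}\approx M^4d$, up to logarithms.

**Theorem 3 (Upper bound).** *Assume H1 and H2, let $0<\varepsilon\le R$, and set*

$$K=\max\{\sqrt\kappa,\ M,\ MR,\ N\},\qquad \Xi=2+d+\kappa+M+R+\|\nabla f(x_0)\|+1/\varepsilon.$$

*If $\eta\le\Xi^{-C}$, the deterministic method of Section 2.3, with the parameters of Appendix B, returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ after at most $CK\log^3\Xi$ calls.*

**Sketch of proof.** The full proof is in Appendix B. The outer loop takes about $t^{-1/2}$ steps. By Proposition 1, the entire run contains $O(M^4t^6d)$ rejections. The two costs balance at $t=N^{-2}$.

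The two theorems give the following bounds.

**Corollary 4.** *Fix $M$, $R$, $\kappa$, $\varepsilon\le R/2$ and a bound on $\|\nabla f(x_0)\|$. Let $\eta=d^{-A}$ for a sufficiently large fixed $A$. As $d\to\infty$, the optimal worst-case number of calls, for deterministic or randomized algorithms, is*

$$\Omega\big(d^{1/13}/\log^4d\big)\quad\text{and}\quad O\big(d^{1/13}\log^3d\big).$$

**Corollary 5.** *Consider denoising.*

1. *If $M\le d^{-1/4}$ and $\varepsilon\le1$, then $O(\log^3(2+d+\|y-x^*\|+1/\varepsilon))$ calls, of accuracy inverse-polynomial in the same quantities, reach error $\varepsilon$. No starting point or radius is needed.*
2. *If $M=d^{-1/4+\delta}$ with fixed $0<\delta\le1/4$ and $\eta=d^{-O(1)}$, then error $1/2$ requires $\Omega(d^{4\delta/13}/\log^4d)$ calls as $d\to\infty$, even when $\|y-x^*\|\le1$.*

*Proof.* For the first part, let $x_0$ be the answer to the query $(1,y)$. By Lemma 7(i) below, $R=1+M\sqrt d$ is a valid radius. Then $K\le2$, and Theorem 3 applies. The second part is Theorem 2 with $R=1$. ∎

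**Remark 6 (Exact denoisers).** For denoising, a GAMMA step is $x\mapsto\alpha(y-\lambda(x-u))+(1-\alpha)D_t(x)$, with $\alpha,\lambda\in[0,1]$ and a reference point $u$. This map is $1$-Lipschitz, also when noise is added to the denoiser input. An oracle error $\eta$ thus moves the $T$-th iterate by at most $T\eta$. Our proof gives error at least $0.53R$, and $T\le d$. Taking $\eta=\min\{1,R/(50d)\}$ extends Theorem 2 to GAMMA and its single-sample version with *exact* denoisers, for all prescribed schedules.

## 5 Conclusion

Under H2, with fixed problem constants and inverse-polynomial oracle accuracy, the $\sqrt d$ cost of MMSE Averaging can be reduced to $d^{1/13}$ and no further, up to logarithms. These are worst-case statements, and the algorithm needs more accurate denoisers than trained networks provide. We leave open the lower bound for arbitrary algorithms with infinitely precise answers, and the optimal dependence on $R$ when $MR>N$.

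## Appendix A: Results on the denoiser (Section 4.2)

**Notation.** Fix $t,z$. In this appendix, $X$ has the posterior density proportional to $e^{-\varphi}$, where $\varphi=V+\|\cdot-z\|^2/(2t)$. Put

$$m=\mathbb EX=D_t(z),\quad Y=X-m,\quad\Sigma=\mathbb EYY^\top=t\nabla D_t(z),$$
$$P=\mathbb E\nabla^2\varphi(X),\quad\Delta=\nabla^2\varphi(X)-P,\quad r=\nabla\varphi(X)-\Sigma^{-1}Y.$$

We use the Brascamp–Lieb (1976) inequality

$$\operatorname{Var}g(X)\le\mathbb E\langle\nabla g,(\nabla^2\varphi)^{-1}\nabla g\rangle\le t\,\mathbb E\|\nabla g\|^2.$$

It gives $\Sigma\preceq\mathbb E(\nabla^2\varphi)^{-1}\preceq tI$, so $D_t$ is $1$-Lipschitz. Applied entrywise, it gives $\mathbb E\|\Delta\|_F^2\le tM^2$. Integrations by parts are valid because the posterior has Gaussian tails and the derivatives of $V$ grow polynomially.

### A.1 Preliminary results on the posterior

**Lemma 7.** *Under H2:*

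- *(i) $\|\nabla\varphi(m)\|\le Mt\sqrt d/2$.*
- *(ii) $S:=P-\Sigma^{-1}$ equals $\mathbb Err^\top$, and $\operatorname{Tr}S\le M^2t^2$.*
- *(iii) $\|\nabla^3V_t\|_F\le2M$.*

Pesme et al. obtain (iii) with constant $M$ by a parabolic argument. We include a short proof of the weaker bound.

*Proof.* (i) Since $\mathbb E\nabla\varphi(X)=0$,

$$-\nabla\varphi(m)=\mathbb E\nabla V(X)-\nabla V(m)=\int_0^1\mathbb E[\nabla^2V(m+sY)\,Y]\,ds.$$

As $\mathbb EY=0$, we may center the Hessian. The sum of the variances of its entries is at most $ts^2M^2$, and $\mathbb E\|Y\|^2\le td$. Cauchy–Schwarz bounds the integrand by $sMt\sqrt d$.

(ii) Integration by parts gives $\mathbb E[\nabla\varphi\,Y^\top]=I$ and $\mathbb E[\nabla\varphi\nabla\varphi^\top]=P$. Hence $\mathbb Err^\top=S$. Take expectations in

$$(P+\Delta)^{-1}=P^{-1}-P^{-1}\Delta P^{-1}+P^{-1}\Delta(P+\Delta)^{-1}\Delta P^{-1}.$$

With $S'=t\,\mathbb E\Delta^2$, this yields $\Sigma\preceq P^{-1}(P+S')P^{-1}$. Therefore $\Sigma^{-1}\succeq P(P+S')^{-1}P\succeq P-S'$, and $\operatorname{Tr}S\le\operatorname{Tr}S'\le M^2t^2$.

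(iii) We have $\nabla^3V_t(z)=-t^{-3}\mathbb EY^{\otimes3}$. Since $\mathbb E[\partial_i\varphi\,Y_jY_k]=0$,

$$\mathbb EY^{\otimes3}=-\mathbb E[(\Sigma r)\otimes Y\otimes Y].$$

Let $T_1,\dots,T_d$ be symmetric matrices with $\sum_i\|T_i\|_F^2=1$. Then $\operatorname{Var}\langle Y,T_iY\rangle\le4t^2\|T_i\|_F^2$. Using $\mathbb Er=0$ and (ii), we get $|\sum_i\mathbb E[r_i\langle Y,T_iY\rangle]|\le2Mt^2$. Thus $\|\mathbb E[r\otimes Y\otimes Y]\|_F\le2Mt^2$, and $\Sigma\preceq tI$ concludes. ∎

### A.2 Proof of Proposition 1

The map $z\mapsto m$ has positive definite Jacobian, and it is proper by Lemma 7(i). By Hadamard's theorem it is a diffeomorphism of $\mathbb R^d$. We parametrize the posterior by $m$ and define

$$h(m)=\frac{z(m)-m}t-\nabla V(m),\qquad A(m)=\mathbb E\nabla^2V(X)-\nabla^2V(m).$$

Then

$$\|h\|\le Mt\sqrt d/2,\qquad\nabla h=\Sigma^{-1}-I/t-\nabla^2V(m)=A-S. \tag{3}$$

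**Regularity of $A$.** The derivative of $\mathbb E\nabla^2V(X)$ with respect to $m$ in direction $v$ is

$$\mathbb E[\Delta\,\langle\Sigma^{-1}Y,v\rangle]=\mathbb E\nabla^3V(X)[v]-\mathbb E[\Delta\,\langle r,v\rangle].$$

Its Frobenius norm is at most $(M+M\sqrt t\cdot Mt)\|v\|\le2M\|v\|$. So $A$ is $3M$-Lipschitz in Frobenius norm.

**Counting large eigenvalues.** Let $\lambda\ge\lambda_0:=1/(100t)$, so that $\operatorname{Tr}S\le\lambda/4$. Suppose $A(m)$ has $n(\lambda)=n\ge1$ eigenpairs $(\lambda_i,u_i)$ with $|\lambda_i|\ge\lambda$. Put $O=\sum_i\operatorname{sign}(\lambda_i)u_iu_i^\top$, and let $\xi$ be standard Gaussian on the span of the $u_i$. With $\theta=\lambda/(12M)$, Gaussian integration by parts and (3) give

$$\frac{Mt\sqrt{dn}}2\ge\mathbb E\langle h(m+\theta\xi),O\xi\rangle=\theta\,\mathbb E\operatorname{Tr}\big(O\nabla h(m+\theta\xi)\big)\ge\theta\Big(n\lambda-3M\theta n-\frac\lambda4\Big)\ge\frac{n\lambda^2}{24M}.$$

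Hence $n(\lambda)\le144M^4t^2d/\lambda^4$. Let $A_>$ be the spectral part of $A(m)$ with eigenvalues of modulus at least $\lambda_0$. Then

$$\|A_>\|_F^2=\lambda_0^2n(\lambda_0)+\int_{\lambda_0}^\infty2\lambda\,n(\lambda)\,d\lambda\le\frac{288M^4t^2d}{\lambda_0^2}=CM^4t^4d.$$

**Conclusion.** For $z=x+t\nabla V(x)$, the point $x$ minimizes $\varphi$. Lemma 7(i) and strong convexity give $\|m-x\|\le Mt^2\sqrt d/2$. By (3), the decomposition holds with

$$Z_*=\nabla^2V(x)-\nabla^2V(m)-A_>,\qquad E=S-(A-A_>).$$

Both satisfy the stated bounds. ∎

## Appendix B: Proof of the upper bound (Theorem 3)

Let $g_*=\|\nabla f(x_0)\|+\kappa R$, so that $\|\nabla f(x^*)\|\le g_*$. Choose

$$t=(300K)^{-2},\qquad t_0=\min\Big\{t,\ \frac1{4\kappa^2},\ \frac{\varepsilon}{8\kappa g_*+2M\sqrt d}\Big\},\qquad\zeta=\frac{t_0^2}{1000},\qquad\delta=\frac\varepsilon{200}.$$

All four numbers are at least $\Xi^{-C}$.

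### B.1 Smoothing and finite differences

By Prékopa's theorem and Lemma 7(iii), $U=V_{t_0}$ satisfies H2 with constant $2M$. Also $\nabla^2U\preceq I/t_0$.

Let $x^\circ$ minimize $f+U$, and put $m=D_{t_0}(x^\circ)=x^\circ+t_0\nabla f(x^\circ)$. Lemma 7(i) gives

$$\|\nabla(f+V)(m)\|\le\kappa t_0\|\nabla f(x^\circ)\|+Mt_0\sqrt d/2.$$

Since $f+V$ is $1$-strongly convex,

$$\|x^\circ-x^*\|\le2\kappa t_0\big(g_*+\kappa\|x^\circ-x^*\|\big)+Mt_0\sqrt d/2.$$

Thus $\|x^\circ-x^*\|\le\varepsilon/2$, and it suffices to find $x^\circ$ within $\varepsilon/2$.

One call gives $\nabla U$ within $\eta/t_0$. One call gives $D^U_t=\mathrm{Id}-t\nabla V_{t+t_0}$ within $\eta$. By Lemma 7(iii), a forward difference of step $h$ gives $Qv$ or $\Sigma v$, for a unit vector $v$, within $Mh+4\eta/(t_0h)$. This includes the error in the base point $x_0+t\nabla U(x_0)$. Take $h=\zeta/(2(1+M)\sqrt d)$ and $\eta\le\Xi^{-C}$. The error is then at most $\zeta/\sqrt d$, and $\eta/t_0\le\delta$.

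For each of the two matrices, orthonormalize the vectors to which it is applied. Take finite differences only along new directions, and extend linearly. The run then uses *exact* products with two matrices $\tilde Q,\tilde\Sigma$, possibly nonsymmetric, within $\zeta$ of $Q,\Sigma$ in operator norm. On directions never used, we let them agree with $Q,\Sigma$.

Lemma 7(ii), applied to $U$, gives $\|\Sigma^{-1}\|_{\rm op}\le2/t_0$. Hence $\|\tilde\Sigma^{-1}-\Sigma^{-1}\|_{\rm op}\le8\zeta/t_0^2$. Proposition 1, applied to $U$, now yields

$$\tilde Q-\tilde\Sigma^{-1}=Z_*+\tilde E,\qquad\|\tilde E\|_{\rm op}\le\frac1{16t},\qquad\|Z_*\|_F\le CM^2t^2\sqrt d. \tag{4}$$

Moreover, $\|\tilde Qv\|\ge15\|v\|/(16t)$ for all $v$.

### B.2 Linear systems

We store the matrix $\tilde\Sigma Z$ and find $v$ from $(I+\tilde\Sigma Z)v=s\tilde\Sigma g$. A step needs at most the three products $\tilde\Sigma g$, $\tilde Qv$ and $\tilde\Sigma\rho$. By (4),

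$$\rho=(Z-Z_*-\tilde E)v.$$

At an accepted step, $s\|g\|\ge\|\tilde Qv\|-\|\rho\|\ge11\|v\|/(16t)$. So $s=1$ and $\|\rho\|\le\|g\|/2$: the residual is halved.

At a rejected step, write $\hat v=v/\|v\|$. Then $\|(Z-Z_*)\hat v\|\ge3/(16t)$, and the updated matrix satisfies

$$Z^+-Z_*=(Z-Z_*)(I-\hat v\hat v^\top)+\tilde E\hat v\hat v^\top.$$

Thus $\|Z-Z_*\|_F^2$ decreases by at least $(9-1)/(16t)^2=1/(32t^2)$. The number of rejections in the whole run is at most

$$32t^2\|Z_*\|_F^2\le CM^4t^6d\le CN^{13}/K^{12}\le CK. \tag{5}$$

### B.3 Proximal points

Suppose $\|w-x^\circ\|\le5R/\sqrt t$, and let $x_w=\operatorname{prox}_{t(f+U)}(w)$. By firm nonexpansiveness, $\|x_w-x^\circ\|$ and $\|x_w-w\|$ are at most $5R/\sqrt t$.

Let $\mathcal B$ be the ball of radius $12R/\sqrt t$ around $x_0$. It contains the ball of radius $5R/\sqrt t$ around $x_w$. For $\xi\in\mathcal B$,

$$\nabla f(\xi)+\nabla U(\xi)+(\xi-w)/t=\bar Q(\xi-x_w),$$

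where the averaged Hessian $\bar Q$ satisfies

$$\|\bar Q-\tilde Q\|_{\rm op}\le\kappa+24MR/\sqrt t+\zeta\le\frac1{4t}.$$

The left-hand side of the identity has norm at most $\Xi^C$ and is known within $\delta$. Solve each linear system to residual $\delta$, which takes $O(\log\Xi)$ accepted steps. Then

$$\|\xi^+-x_w\|\le\tfrac12\|\xi-x_w\|+3t\delta.$$

By induction, the iterates stay within $5R/\sqrt t$ of $x_w$, hence in $\mathcal B$. After $O(\log\Xi)$ iterations we know $(w-x_w)/t$ within $10\delta$.

### B.4 The outer loop

The Moreau envelope $\bar F$ of $f+U$ is $1/t$-smooth and $1/2$-strongly convex. Its minimizer is $x^\circ$, and $\nabla\bar F(w)=(w-x_w)/t$. With $\alpha=\sqrt{t/2}$, start from $x=v=x_0$ and iterate

$$w=\frac{x+\alpha v}{1+\alpha},\qquad x^+=w-t\nabla\bar F(w),\qquad v^+=(1-\alpha)v+\alpha w-2\alpha\nabla\bar F(w).$$

Let $\mathcal E=\bar F(x)-\bar F(x^\circ)+\frac14\|v-x^\circ\|^2$. Initially $\mathcal E\le4R^2/t$.

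Exact steps satisfy Nesterov's inequality $\mathcal E^+\le(1-\alpha)\mathcal E$. To check it, put $s=(1-\alpha)(v-x^\circ)+\alpha(w-x^\circ)$. The descent lemma gives

$$\mathcal E^+\le\bar F(w)-\bar F(x^\circ)+\tfrac14\|s\|^2-\langle\nabla\bar F(w),\alpha s\rangle.$$

Substitute $\alpha s=(1-\alpha)(w-x)+\alpha(w-x^\circ)$. Then use convexity of $\|\cdot\|^2$, convexity of $\bar F$ between $w$ and $x$, and strong convexity between $w$ and $x^\circ$.

The function $\sqrt{\bar F-\bar F(x^\circ)}$ is $(2t)^{-1/2}$-Lipschitz. A gradient error $10\delta$ therefore increases $\sqrt{\mathcal E^+}$ by at most $10\delta\sqrt t$. At step $k$, the points $x,v,w$ are within

$$2\sqrt{\mathcal E}\le4(1-\alpha)^{k/2}R/\sqrt t+60\delta$$

of $x^\circ$. This verifies the hypothesis of B.3 inductively. It also gives error $\varepsilon/2$ after $O(K\log\Xi)$ steps.

There are $O(K\log^3\Xi)$ accepted linear steps in total, and $O(K)$ rejected ones by (5). ∎

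## Appendix C: Proof of the lower bound (Theorem 2)

### C.1 Parameters and admissible priors

Set

$$n=\lfloor c_0N/\ell\rfloor,\quad L=4\cdot10^5\,\ell n^2,\quad\Lambda=25L^3n/M^2,\quad\nu=L\sqrt{n/d},\quad b=0.9R\sqrt n\,e_1.$$

We first fix a small universal $c_0$, then take the constant $c$ of the theorem much smaller. Since $1\le T\le cN/\ell^4$, we may assume that $n/\ell^3$ exceeds any given universal constant. In particular, $N\le2\ell n/c_0$. The assumption $M\le N$ gives $d\ge N^9$, so $d$ and $\ell$ are large too. We have

$$n\le d/4,\qquad\Lambda\ge1000\ell,\qquad100\Lambda\ell\le\sqrt{nd}. \tag{6}$$

The second inequality follows from $M\le2\ell n/c_0$. The third reads $C\ell^8n^{13}\le N^{13}$, and holds for small $c_0$.

Call a symmetric matrix $B$ **admissible** if $\nu I\preceq B\preceq LI$ and $\|B\|_F^2\le2nL^2$.

**Lemma 8.** *For admissible $B$, the potential (2) defines a prior satisfying H2.*

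*Proof.* Integrability is clear. With $s=q(x)/\Lambda$,

$$\nabla^2V=LI-e^{-s}B+e^{-s}(Bx)(Bx)^\top/\Lambda\succeq0.$$

Differentiating again and using $\|Bx\|^2\le2L\Lambda s$,

$$\|\nabla^3V\|_F\le e^{-s}\Big(\frac{3\|B\|_F\|Bx\|}\Lambda+\frac{\|Bx\|^3}{\Lambda^2}\Big)\le\sqrt{L/\Lambda}\,\big(2\|B\|_F+2L\big)\le5\sqrt{L^3n/\Lambda}=M.\qquad∎$$

### C.2 What one denoiser call reveals

Fix a query $(t,z)$, and put $a=L+1/t$, $g=(b+z/t)/a$ and $J=100\ell$.

**Lemma 9.** *Let $B,B'$ be admissible, with*

$$B^jg=B'^jg,\qquad|\operatorname{Tr}B^j-\operatorname{Tr}B'^j|\le e^{-J}L^j\qquad(1\le j\le J).$$

*Then the corresponding values $D,D'$ of $D_t(z)$ satisfy $\|D-D'\|\le\eta$.*

*Proof.* Primes denote quantities defined from $B'$. The posterior is proportional to $\Phi(q)\,d\gamma$, where

$$\gamma=\mathcal N(g,I/a),\qquad\Phi(q)=\exp(-\Lambda e^{-q/\Lambda}).$$

Let $\bar q=\mathbb E_\gamma q=\operatorname{Tr}B/(2a)+\langle g,Bg\rangle/2$. The hypotheses give $|\bar q-\bar q'|\le1$.

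**Step 1: uninformative queries.** Integration by parts gives $a(D-g)=\mathbb E_{\rm post}[e^{-q/\Lambda}BX]$. Also $e^{-q/\Lambda}\|Bx\|\le\sqrt{L\Lambda}\,e^{-q/(2\Lambda)}$. Since $\Phi$ is increasing, Chebyshev's association inequality gives

$$\mathbb E_{\rm post}e^{-q/(2\Lambda)}\le\mathbb E_\gamma e^{-q/(2\Lambda)}=\det\Big(I+\frac B{2\Lambda a}\Big)^{-1/2}\exp\Big(-\frac{\langle g,B(I+\frac B{2\Lambda a})^{-1}g\rangle}{4\Lambda}\Big).$$

As $B/(2\Lambda a)\preceq I$, the right-hand side is at most $e^{-\bar q/(4\Lambda)}$. Since $\Lambda\le d$ and $a\ge L\ge1$,

$$\|D-g\|\le\sqrt d\,e^{-\bar q/(4\Lambda)}. \tag{7}$$

If $\bar q\ge5\Lambda\ell$, applying (7) to both priors gives $\|D-D'\|\le2\sqrt d\,e^{-\ell}\le\eta$.

From now on, $\bar q\le5\Lambda\ell$ and $\bar q'\le6\Lambda\ell$. Since $\operatorname{Tr}B\ge\nu d=L\sqrt{nd}$, (6) forces $a\ge4L$. Moreover $\|g\|^2\le2\bar q/\nu\le d$, so $\|D\|\le2\sqrt d$ by (7).

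**Step 2: tilting.** For $\theta\in[0,1]$, the measure $\gamma_\theta\propto e^{\theta q}\gamma$ is Gaussian, with mean $(I-\theta B/a)^{-1}g$ and covariance $(aI-\theta B)^{-1}$. The formulas for Gaussian quadratic forms give

$$\mathbb E_\theta q\le2\bar q,\qquad\operatorname{Var}_\theta q\le2\|B(aI-\theta B)^{-1}\|_{\rm op}\,\mathbb E_\theta q\le\tfrac23\mathbb E_\theta q.$$

By the intermediate value theorem, choose $\theta$ such that $\theta=e^{-q_0/\Lambda}$ with $q_0=\mathbb E_\theta q$. Then $q_0\le10\Lambda\ell$ and $\theta\ge e^{-10\ell}$. Define

$$\Psi(q)=\Phi(q)e^{-\theta(q-q_0)}/\Phi(q_0).$$

The function $\log\Psi$ and its derivative vanish at $q_0$, and $(\log\Psi)''\ge-1/\Lambda$ on $[0,\infty)$. Jensen's inequality gives

$$I_0:=\mathbb E_\theta\Psi(q)\ge\exp\big(-\operatorname{Var}_\theta q/(2\Lambda)\big)\ge e^{-4\ell}. \tag{8}$$

**Step 3: Fourier representation.** Write $\Psi(q)=\int_{\mathbb R}\psi(\omega)e^{i\omega q}d\omega$, and let $k=\Lambda\theta$. In the variable $v=\Lambda e^{-q/\Lambda}$, we have $\Psi=e^{k-v}(v/k)^k$. Hence

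$$|\psi(\omega)|=\frac\Lambda{2\pi}e^kk^{-k}|\Gamma(k+i\Lambda\omega)|.$$

We use $e^kk^{-k}\Gamma(k)\le3(1+1/k)$ and the product formula

$$|\Gamma(k+iy)|=\Gamma(k)\prod_{j\ge0}\Big(1+\frac{y^2}{(k+j)^2}\Big)^{-1/2}.$$

Keeping the factors with $j\le\Lambda$ gives

$$|\psi(\omega)|\le\Lambda\theta^{-1}(1+\omega^2/4)^{-\Lambda/2}\le e^{11\ell}(1+\omega^2/4)^{-\Lambda/2}. \tag{9}$$

Let $\mathcal Z(w)=\mathbb E_\gamma e^{wq}$. With $w=\theta+i\omega$, we have $D=I_1/I_0$, where

$$I_0=\int\psi(\omega)\frac{\mathcal Z(w)}{\mathcal Z(\theta)}\,d\omega,\qquad I_1=\int\psi(\omega)\frac{\mathcal Z(w)}{\mathcal Z(\theta)}(I-wB/a)^{-1}g\,d\omega.$$

Define $I_0',I_1'$ using $\mathcal Z'(w)$ and $B'$, but with the same $\theta$, $\psi$ and denominator $\mathcal Z(\theta)$. Then $D'=I_1'/I_0'$. On this line, both resolvents have norm at most $2$.

**Step 4: comparison.** For $|w|\le2$, we have $\mathcal Z(w)=\exp(\sum_{j\ge1}k_jw^j)$, with

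$$k_j=\frac{\operatorname{Tr}B^j}{2ja^j}+\frac{\langle g,B^jg\rangle}{2a^{j-1}}\in[0,\,4^{1-j}\bar q].$$

For $j\le J$, the hypotheses give $|k_j-k_j'|\le4^{-j}e^{-J}$. The two exponents thus differ by at most $25\Lambda\ell\,2^{-J}\le e^{-68\ell}$. In particular, $\mathcal Z'(\theta)\le2\mathcal Z(\theta)$. By the Neumann series, the two resolvents applied to $g$ differ by at most $2^{1-J}\|g\|$. These estimates control the integrals over $|\omega|\le1$.

For $|\omega|>1$, use $|\mathcal Z(w)|,|\mathcal Z'(w)|\le2\mathcal Z(\theta)$ and

$$\int_{|\omega|>1}(1+\omega^2/4)^{-\Lambda/2}d\omega\le8e^{-\Lambda/10}\le8e^{-100\ell}.$$

Together with (9), this shows that $|I_0-I_0'|$ and $\|I_1-I_1'\|$ are at most $e^{-50\ell}$. By (8),

$$\|D-D'\|\le\frac{\|I_1-I_1'\|+\|D\|\,|I_0-I_0'|}{I_0'}\le e^{-\ell}\le\eta.\qquad∎$$

### C.3 A hidden null vector

Let $W=GG^\top$, where $G$ is an $n\times(n-1)$ standard Gaussian matrix. Let $u$ be a unit vector spanning $\ker W$. It is uniform on the sphere, up to sign.

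**Lemma 10.** *Suppose that a deterministic procedure chooses orthonormal vectors $v_1,\dots,v_k$, with $k\le n/2$, each from the preceding products $Wv_i$. Then*

$$\mathbb P\Big(\sum_{i\le k}\langle u,v_i\rangle^2\ge\tfrac14\Big)\le2k\,e^{-n/(16k)}.$$

*Proof.* Define the Schur complements

$$W_0=W,\qquad W_i=W_{i-1}-\frac{(W_{i-1}v_i)(W_{i-1}v_i)^\top}{\langle v_i,W_{i-1}v_i\rangle}.$$

The first $i$ products determine $W-W_i$, and $W_i$ vanishes on $v_1,\dots,v_i$. We claim that, conditionally on those products, $W_i$ is distributed on their orthogonal complement as $G_iG_i^\top$, with $G_i$ standard Gaussian of size $(n-i)\times(n-1-i)$.

For the induction step, rotate $v_{i+1}$ to the first coordinate. Split $G_i$ into its first row $\xi^\top$ and the remainder $G'$. The new information is $W_iv_{i+1}=(\|\xi\|^2,G'\xi)$, whereas

$$W_{i+1}=G'(I-\xi\xi^\top/\|\xi\|^2)G'^\top.$$

The restriction of $G'$ to $\xi^\perp$ is standard Gaussian and independent of $(\xi,G'\xi)$. This proves the claim.

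Since $0\preceq W_i\preceq W$, we have $W_iu=0$. The projection of $u$ onto the complement of $v_1,\dots,v_i$ is therefore a multiple of the unit null vector $w_i$ of $G_iG_i^\top$. Hence $|\langle u,v_{i+1}\rangle|\le|\langle w_i,v_{i+1}\rangle|$.

Conditionally on the past, $w_i$ is uniform up to sign on the unit sphere of a space of dimension at least $n/2$. Spherical concentration gives $\mathbb P(\langle w_i,v_{i+1}\rangle^2\ge1/(4k))\le2e^{-n/(16k)}$. A union bound concludes. ∎

Set

$$H=\frac L{18n}W,\qquad B=(LI_n-H)\oplus\nu I_{d-n}.$$

We identify $\mathbb R^n$ with the first block of $\mathbb R^d$.

**Lemma 11.** *There is an event $\mathcal G$ of probability at least $1/20$ on which $B$ is admissible, $\|x^*\|\le R$, and $\|x^*-\beta u\|\le R/25$ for some $|\beta|\ge2R/3$.*

*Proof.* Let $W^+$ be the pseudoinverse, and define $\mathcal G$ by

$$\|W\|_{\rm op}\le9n,\qquad\tfrac34\le\sqrt n\,|\langle u,e_1\rangle|\le1,\qquad\|W^+e_1\|\le400\ell\sqrt n.$$

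The first condition fails with probability at most $e^{-n/2}$. The second has probability at least $0.13$ for large $n$, by the Gaussian limit.

For the third, $\operatorname{Tr}W^+=\operatorname{Tr}(G^\top G)^{-1}$ is a sum of $n-1$ reciprocals of $\chi^2_2$ variables. All these variables exceed $1/(25n)$ with probability at least $0.98$. Each reciprocal, restricted to that range, has expectation at most $\frac12\log(25n)+1\le\ell$. By Markov's inequality, $\operatorname{Tr}W^+\le50n\ell$ with probability at least $0.96$. Given the spectrum, rotation invariance gives $\mathbb E\|W^+e_1\|^2\le(\operatorname{Tr}W^+)^2/n$. The third condition thus fails with probability at most $0.04+1/64$. Hence $\mathbb P(\mathcal G)\ge1/20$.

On $\mathcal G$, we have $H\preceq\frac L2I$, so $B$ is admissible. Also $\|H^+b\|\le R/50$.

Put $\theta=e^{-q(x^*)/\Lambda}$ and $\omega=(1-\theta)L$. The optimality condition is $((1+L)I-\theta B)x^*=b$. Therefore $x^*$ lies in the first block and

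$$((1+\omega)I+\theta H)x^*=b,\qquad1-\theta\le\frac{M^2\|x^*\|^2}{50L^2n}. \tag{10}$$

First, $\|x^*\|\le\|b\|\le R\sqrt n$ and $MR\le N\le L$ give $\theta\ge1/2$. With $\beta=\langle b,u\rangle/(1+\omega)$, it follows that

$$\|x^*-\beta u\|\le\|H^+b\|/\theta\le R/25.$$

Since $|\beta|\le0.9R$, we get $\|x^*\|\le R$. Inserting this into (10) gives $\omega\le N^2/(50Ln)\le0.01$. Thus $|\beta|\ge0.675R/1.01\ge2R/3$. ∎

### C.4 End of the proof

**The oracle.** Call the integers $s_j=\lfloor e^J\operatorname{Tr}(B^j)/L^j\rfloor$, for $j\le J$, the *advice*. For admissible $B$, it takes at most $(de^J+1)^J\le e^{2J^2}$ values.

Given a query, compute $Bg,\dots,B^Jg$. Consider the compact set of admissible $B'$ that have these same products and satisfy $e^J\operatorname{Tr}(B'^j)/L^j\in[s_j,s_j+1]$ for $j\le J$. Select its lexicographically first element, which is a Borel choice, and return the denoiser of that prior. If the set is empty, return $0$.

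On $\mathcal G$, with the correct advice, the set contains $B$. Lemma 9 then shows that this oracle is $\eta$-accurate. For each fixed advice, an answer is a function of the query and of $J$ products with $W$.

**The reduction.** Fix the random seed of the algorithm and one value of the advice. Stop the algorithm after $T$ calls. It is now a deterministic procedure making at most $JT$ products with $W$.

Append the first block of $\hat x$ as a last vector, orthonormalize, and pad to $k=JT+1$ vectors. Then

$$|\langle\hat x,u\rangle|\le\|\hat x\|\Big(\sum_{i\le k}\langle u,v_i\rangle^2\Big)^{1/2}.$$

For small $c$, the bound $T\le cN/\ell^4$ gives $n/(16k)\ge3J^2$. Apply Lemma 10, take a union bound over the advice, and average over the seed. For the run with the correct advice,

$$\mathbb P\big(\mathcal G\cap\{|\langle\hat x,u\rangle|>\|\hat x\|/2\}\big)\le2k\,e^{2J^2-3J^2}\le\frac1{2000}.$$

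Conditionally on $\mathcal G$, we thus have $|\langle\hat x,u\rangle|\le\|\hat x\|/2$ with probability at least $0.99$. In that case $\|\hat x-\beta u\|\ge\frac{\sqrt3}2|\beta|$, and Lemma 11 gives

$$\|\hat x-x^*\|\ge\frac R{\sqrt3}-\frac R{25}>0.53R.$$

By averaging, some fixed $W\in\mathcal G$ produces this error with probability at least $0.99$ over the seed. Its prior satisfies H2 by Lemma 8, and $\|x^*\|\le R$ by Lemma 11. ∎
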